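# Weighted exchangeable sequences when de Finetti's theorem fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Finetti's theorem can fail for weighted exchangeable sequences whose weights degenerate quickly, and we ask what replaces it. For arbitrary weights on a finite alphabet, and for a large class of weights on a Polish space, we determine all extreme laws. Each is a weighted i.i.d. law conditioned on finitely many counts. Consequently, de Finetti's theorem holds after changing finitely many terms of the sequence. This description of the extreme laws is valid along every subsequence of the weights if and only if they admit no urn with infinitely many balls. We also show that, within our class, the exact de Finetti theorem can be tested on finite subsets of the state space.

## 1. Introduction

The theorem of de Finetti, in the form given by Hewitt and Savage [HS], identifies the extreme exchangeable laws on $\mathcal X^\infty$ as the i.i.d. laws. It reduces many questions about exchangeable data to questions about independent data.

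To handle distribution shift, [TBCR, BCRT] relax the symmetry by means of weight functions $\lambda_1,\lambda_2,\ldots:\mathcal X\to(0,\infty)$. A sequence is *weighted exchangeable* if, for each $n$, the law of its first $n$ terms becomes symmetric on division by $\prod_{i\le n}\lambda_i(x_i)$. The basic examples are the *weighted i.i.d.* sequences, whose terms are independent with laws proportional to $\lambda_i\mu$ for a common measure $\mu$. De Finetti's theorem is said to hold for $\lambda$ if every weighted exchangeable law is a mixture of these.

Whether it holds depends on the weights. Write $r_i:=\inf\lambda_i/\sup\lambda_i$.

- For $\mathcal X=\{0,1\}$, it holds if and only if $\sum r_i=\infty$. Otherwise the nonconstant extreme laws come from independent variables conditioned on a renormalized number of ones [P, L]. These laws also arise for the exclusion process [J] and in the $q$-analogue of de Finetti's theorem [GO].
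- For finite $\mathcal X$, a necessary and sufficient condition is given in [BCRT, Theorem 8]. It is based on the condition of Aldous and Pitman [AP], who studied the exchangeable events of a given independent sequence. See [Ge] for related results on canonical Gibbs measures.
- For Polish $\mathcal X$, the condition $\sum r_i=\infty$ is sufficient [BCRT, Theorem 6]. Tang [T] obtained finite versions, with explicit errors, from weighted urns and thinning.

The error bounds of [T] do not tend to zero when $\sum r_i<\infty$. This raises a question: **when de Finetti's theorem fails, how badly does it fail?** We know of no answer beyond two letters.

We show that on a finite alphabet it fails by finitely many terms, whatever the weights. Every extreme law is obtained from a weighted i.i.d. law by dividing the alphabet into cells and fixing the renormalized number of visits to each cell. The same is true on a Polish space for weights that we call *finitely normed*. These include all weights from a finite-dimensional space of functions, such as label shifts and polynomials of bounded degree. No lower bound on $r_i$ and no continuity is needed.

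We also identify the obstruction to this picture. The weighted urn of [T, Proposition 2.2] sometimes makes sense with infinitely many balls, and it then conserves infinitely many counts. Our classification holds along all subsequences exactly when no such urn exists.

Section 2 contains definitions and examples. The classification and its consequences are proved in Section 3, and infinite urns are treated in Section 4.

## 2. Background on extreme laws

Let $\mathcal X$ be a Polish space, and let $\lambda_i:\mathcal X\to(0,\infty)$ be Borel. We write $X=(X_1,X_2,\ldots)$ for the coordinates on $\mathcal X^\infty$, and $X^{ij}$ for $X$ with terms $i$ and $j$ swapped. Let $\mathfrak S_\infty$ be the group of permutations that move finitely many indices, and $\mathcal E$ the $\sigma$-algebra of Borel sets invariant under it. Every tail event belongs to $\mathcal E$. Put
$$\mathcal G_i:=\mathcal E\vee\sigma(X_l:l\ne i),\qquad \mathcal G_{ij}:=\mathcal E\vee\sigma(X_l:l\ne i,j).$$

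**Definition 2.1** ([BCRT]). A law $P$ on $\mathcal X^\infty$, with marginals $P_n$ on $\mathcal X^n$, is *$\lambda$-exchangeable* if the measure $P_n(dx)/\prod_{i\le n}\lambda_i(x_i)$ is symmetric for every $n$. Let $\mathcal M$ be the set of measures $\mu$ with $0<\mu(\lambda_i)<\infty$ for all $i$. The *weighted i.i.d.* laws are
$$Q_\mu:=\bigotimes_{i\ge1}T_i\mu,\qquad T_i\mu:=\frac{\lambda_i\,\mu}{\mu(\lambda_i)},\qquad \mu\in\mathcal M.$$

The symmetric measures need not have mass one, so this includes the setting of [T]. The following facts are standard.

**Proposition 2.2.**

1. *$P$ is $\lambda$-exchangeable if and only if, for all $i\ne j$ and Borel $F\ge0$,*
$$\mathbb E F(X)=\mathbb E\left[F(X^{ij})\,\frac{\lambda_i(X_j)\lambda_j(X_i)}{\lambda_i(X_i)\lambda_j(X_j)}\right].\tag{2.1}$$
2. *A $\lambda$-exchangeable law is extreme if and only if it is trivial on $\mathcal E$. Every $\lambda$-exchangeable law is a mixture of extreme ones.*

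*Proof.* For $F$ depending on finitely many coordinates, (2.1) restates the definition, and such $F$ determine both sides. Thus the $\lambda$-exchangeable laws are the quasi-invariant laws of the countable group $\mathfrak S_\infty$ with a prescribed Radon–Nikodym cocycle. Part 2 is the ergodic decomposition theorem for such laws [D, GS]. ∎

By (2.1), the laws of the $X_i$ all have the same null sets, and conditioning on an event of $\mathcal E$ preserves $\lambda$-exchangeability. Also, for $\mathcal G_{ij}$-measurable $G\ge0$ and Borel sets $A,A'$,
$$\mathbb E\left[G\,\frac{1_A(X_i)1_{A'}(X_j)}{\lambda_i(X_i)\lambda_j(X_j)}\right]=\mathbb E\left[G\,\frac{1_{A'}(X_i)1_A(X_j)}{\lambda_i(X_i)\lambda_j(X_j)}\right].\tag{2.2}$$

Next we describe the laws that will turn out to be extreme.

**Definition 2.3.** Let $\mu\in\mathcal M$, and let $B_1,\ldots,B_d$ be a Borel partition of $\mathcal X$ into cells of positive $\mu$-measure. Define the labels $L=(L_j)$ by $X_j\in B_{L_j}$. Let $\ell=(\ell_j)$ be a fixed sequence of labels with
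$$\sum_j T_j\mu(B_{\ell_j}^c)<\infty.\tag{2.3}$$
Then $Q_\mu(L=\ell)>0$. Let $E_\ell\in\mathcal E$ be the event that $L$ is a finite permutation of $\ell$. We call $Q_\mu(\cdot\mid E_\ell)$ a *pinned law*.

A Borel set $A$ is a *cut* for $\mu$ if $\sum_j\min\{T_j\mu(A),T_j\mu(A^c)\}<\infty$. Each cell is a cut, by (2.3). The pinned law is *reduced* if every cut is a union of cells, up to a $\mu$-null set.

Under $Q_\mu$ we have $L_j=\ell_j$ for all large $j$, almost surely. So pinning amounts to conditioning on the $d$ counts
$$\sum_j\big(1\{X_j\in B_a\}-1\{\ell_j=a\}\big),\qquad 1\le a\le d,$$
being zero. When $d=1$ there is no conditioning. Cuts are the sets that obstruct the zero-one law in [AP, BCRT].

**Definition 2.4.** Put $\Lambda_m:=\max_{l\le m}\lambda_l$. The weights are *finitely normed* if for every nonempty $R\subset\mathcal X$ there are a finite set $F\subset R$ and an integer $m$ such that
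$$\lambda_j(x)\le m\,\Lambda_m(x)\max_{y\in F}\lambda_j(y)\qquad\text{for all }j\ge1,\ x\in R.\tag{2.4}$$

If every $r_i>0$, as in [T], this says that $\sup_R\lambda_j\le C\max_F\lambda_j$ with $C$ independent of $j$. Here are two classes of examples.

First, suppose that $cu_j\le\lambda_j\le u_j$, where $c>0$ and the functions $u_j$ span a finite-dimensional space. Given $R$, choose a basis of the span of the restrictions $u_j|_R$ from among them. Choose a finite $F\subset R$ on which this basis is linearly independent. The coefficients of $u_j|_R$ are then at most $C\max_Fu_j$ in absolute value, which gives (2.4). This covers **all weights on a finite alphabet**, all weights that depend only on a finite label, all polynomial weights of bounded degree, and all weights with $\inf_i r_i>0$.

Second, suppose that $\mathcal X=\mathbb N^k$ and each $\lambda_j/\lambda_1$ is coordinatewise nonincreasing. Then (2.4) holds with $F$ the set of minimal elements of $R$, which is finite by Dickson's lemma.

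## 3. A probabilistic classification

Our main result lists the extreme laws.

**Theorem 3.1.** *Let $\lambda$ be finitely normed. The extreme $\lambda$-exchangeable laws are exactly the reduced pinned laws. For an extreme law $P$, one can take $\mu=P_1/\lambda_1$.*

We need two lemmas. The first replaces the points in (2.4) by sets of positive measure. A passage of this kind, from a combinatorial hypothesis to a measure-theoretic one, also underlies [vH].

**Lemma 3.2.** *Let $\lambda$ be finitely normed, $\mu$ a $\sigma$-finite measure, and $R$ a Borel set with $\mu(R)>0$. There are $m$ and Borel sets $U_1,\ldots,U_m\subset R$ of positive measure such that*
$$\lambda_j(x)\le m\,\Lambda_m(x)\max_{n\le m}\,\inf_{U_n}\lambda_j\qquad\text{for all }j\text{ and }\mu\text{-a.e. }x\in R.\tag{3.1}$$

*Proof.* Refine the topology to a Polish one, with the same Borel sets, in which $R$ is closed and every $\lambda_j$ is continuous [K, §13]. Let $K\subset R$ be the support of $\mu|_R$. Let $D_m$ be the closed set of sequences $(y_n)\in K^\infty$ such that
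$$\lambda_j(x)\le m\,\Lambda_m(x)\max_{n\le m}\lambda_j(y_n)\qquad\text{for all }j\ge1,\ x\in K.$$
A sequence that is dense in $K$ lies in some $D_m$: apply (2.4) to the set of its terms and use continuity. These sequences form a dense $G_\delta$ in $K^\infty$, so some $D_m$ has nonempty interior by Baire's theorem.

Membership of $D_m$ depends only on the first $m$ coordinates. Hence $D_m$ contains $U_1\times\cdots\times U_m\times K^\infty$ for some nonempty relatively open sets $U_n\subset K$, and these have positive measure. Now take the infimum over each $y_n\in U_n$. ∎

Note that (3.1) remains true when the $U_n$ are shrunk.

The second lemma is a local form of the thinning arguments of [BCRT, §5.4] and [T, Theorem 4.1]. One may think of $W_j$ as the probability of retaining $X_j$.

**Lemma 3.3.** *Let $P$ be tail trivial. Let $0\le Y_j\le W_j\le1$ be Borel functions of $X_j$, with $\sum_jW_j=\infty$ a.s. Suppose that*
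$$\mathbb E[GY_1W_j]=\mathbb E[GW_1Y_j]\tag{3.2}$$
*for all $j\ge2$ and all bounded $\mathcal G_{1j}$-measurable $G$. Then there is a constant $\gamma$ such that $\mathbb E[GY_1]=\gamma\,\mathbb E[GW_1]$ for all bounded $\mathcal G_1$-measurable $G$.*

*Proof.* Choose finite sets of indices $I_n\subset(n,\infty)$ such that $S_n:=\sum_{j\in I_n}W_j\to\infty$ in probability. Put
$$H_n:=\sum_{j\in I_n}\frac{Y_j}{1+S_n-W_j},\qquad K_n:=\sum_{j\in I_n}\frac{W_j}{1+S_n-W_j}.$$
Then $0\le H_n\le K_n$ and $S_n/(1+S_n)\le K_n\le1$. Pass to a subsequence along which $\mathbb EH_n\to\gamma$.

Let $G$ be bounded and $\mathcal E\vee\sigma(X_2,\ldots,X_k)$-measurable. For $n\ge k$, apply (3.2) to $G/(1+S_n-W_j)$ and sum over $j\in I_n$. This gives
$$\mathbb E[GY_1K_n]=\mathbb E[GW_1H_n]=\mathbb E\big[\mathbb E(GW_1\mid X_{n+1},X_{n+2},\ldots)\,H_n\big].$$
The left side tends to $\mathbb E[GY_1]$. The right side tends to $\gamma\,\mathbb E[GW_1]$, by reverse martingale convergence and tail triviality. A monotone class argument extends the identity to $\mathcal G_1$. ∎

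*Proof of Theorem 3.1.* In Steps 1–5, $P$ is any tail trivial $\lambda$-exchangeable law, and $\mu:=P_1/\lambda_1$. Subsets of $\mathcal X$ are Borel and are identified up to $\mu$-null sets, which $X$ a.s. never visits. Write $v_j(B):=\mu(\lambda_j1_B)$. A set is *recurrent* if $X$ visits it infinitely often a.s. Any other set is a.s. visited finitely often.

*Step 1: Blocks.* Call $B$ a *block* if $\mu(B)>0$ and $x\mapsto\mathbb E[G\mid X_1=x]$ is a.e. constant on $B$, for every bounded $\mathcal G_1$-measurable $G$.

The blocks containing a given block are closed under countable unions, so one of them has largest $P_1$-measure. The union of two overlapping blocks is a block. Thus every block lies in a maximal block, and the maximal blocks are disjoint and countable in number.

We claim that a block $B$ satisfies $v_i(B)<\infty$ for all $i$, and
$$\mathbb E[Gf(X_i)]=\mathbb E[G1_B(X_i)]\,\frac{\mu(\lambda_if)}{v_i(B)}\tag{3.3}$$
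for all $\mathcal G_i$-measurable $G\ge0$ and all $f\ge0$ vanishing off $B$. Indeed, $G':=G(X^{1i})\lambda_1(X_i)/\lambda_i(X_i)$ is $\mathcal G_1$-measurable, where $G'=G$ if $i=1$. By monotone convergence, $\mathbb E[G'\mid X_1=x]$ equals a constant $c_G\in[0,\infty]$ on $B$. By (2.1),
$$\mathbb E[Gf(X_i)]=\mathbb E\big[G'\,(f\lambda_i/\lambda_1)(X_1)\big]=c_G\,\mu(\lambda_if).$$
Taking $G=1$ and $f=1_B$ shows that $v_i(B)<\infty$. Taking $f=1_B$ for general $G$ identifies $c_G$, and (3.3) follows.

*Step 2: Every recurrent set $R$ contains a recurrent block.* Take $U_1,\ldots,U_m$ from Lemma 3.2. Shrink them so that $\delta\le\lambda_l\le1/\delta$ on each of them, for all $l\le m$ and some $\delta>0$.

Sort the visits $j>m$ to $R$ according to the index $l$ that attains $\Lambda_m(X_j)$ and the index $n$ that attains the maximum in (3.1). By tail triviality, some fixed pair $(l,n)$ occurs infinitely often a.s. Put $U:=U_n$, and let $J$ be the set of $j>m$ for which $n$ attains the maximum. For $j\in J$ put $t_j:=\inf_U\lambda_j$, which is positive by (3.1). Then a.s. infinitely many of the events
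$$A_j:=\{\lambda_j(X_j)\le m\,t_j\lambda_l(X_j)\},\qquad j\in J,$$
occur.

Let $N$ be the number of $j\in J$ with $X_j\in U$, and let $N^{(j)}$ be the same count with $j$ omitted. On $A_j\cap\{X_l\in U\}$, the ratio in (2.1) for the pair $(l,j)$ is at least $\delta/m$. Therefore, for every $k$,
$$P(X_j\in U,\ N^{(j)}\le k)\ge\frac\delta m\,P(A_j,\ X_l\in U,\ N\le k).$$
The left sides sum over $j\in J$ to at most $k+1$. Since infinitely many $A_j$ occur, $P(X_l\in U,\ N<\infty)=0$. As $P(X_l\in U)>0$, tail triviality gives $N=\infty$ a.s. In particular $U$ is recurrent.

Put $t_1:=\delta$, and $t_j:=0$ for the other $j\notin J$. For $A\subset U$, let
$$W_j:=\frac{t_j1_U(X_j)}{\lambda_j(X_j)},\qquad Y_j:=1_A(X_j)W_j.$$
Then $W_j\le1$, and (3.2) follows from (2.2). By (3.1), $\sum W_j\ge\delta N/m=\infty$. Writing $g(x):=\mathbb E[G\mid X_1=x]$, Lemma 3.3 gives
$$\int_Ag\,d\mu=\gamma_A\int_Ug\,d\mu.$$
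The choice $G=1$ shows that $\gamma_A=\mu(A)/\mu(U)$. Since $A$ is arbitrary, $g$ is a.e. constant on $U$. So $U$ is a block.

*Step 3: Comparing two blocks.* We claim that distinct maximal blocks $B,B'$ satisfy
$$\sum_j1_B(X_j)\min\Big\{1,\frac{v_j(B')}{v_j(B)}\Big\}<\infty\qquad\text{a.s.}\tag{3.4}$$
Put $t_j:=\min\{v_j(B),v_j(B')\}$, and
$$Y_j:=\frac{t_j1_B(X_j)}{v_j(B)},\qquad Y'_j:=\frac{t_j1_{B'}(X_j)}{v_j(B')},\qquad W_j:=Y_j+Y'_j\le1.$$
Apply (2.2) with $i=1$ to sets $A\subset B$ and $A'\subset B'$ of finite positive measure. Evaluate each side by using (3.3) twice, and cancel $\mu(A)\mu(A')$. The result is $\mathbb E[GY_1Y'_j]=\mathbb E[GY'_1Y_j]$, which implies (3.2).

The series in (3.4) is $\sum Y_j$. If (3.4) fails, then $\sum W_j=\infty$ a.s., and Lemma 3.3 applies. Since $\mathbb EY_1=\mathbb EY'_1=t_1$, the constant is $\gamma=1/2$. So $\mathbb E[GY_1]=\mathbb E[GY'_1]$, which says that $\mathbb E[G\mid X_1=x]$ takes the same value on $B$ and on $B'$. Then $B\cup B'$ is a block, contradicting maximality.

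*Step 4: There are finitely many recurrent maximal blocks.* Let $R$ be their union, and put $R_0:=R^c$. By Step 2, $\mu(R)>0$ and $R_0$ is not recurrent.

Apply Lemma 3.2 to $R$. Shrink each $U_n$ so that it has finite measure and lies in a single recurrent maximal block $C_n$. For any recurrent maximal block $B$, integrating (3.1) over $B$ gives
$$v_j(B)\le m\,\mu(\Lambda_m1_B)\max_{n\le m}\frac{v_j(C_n)}{\mu(U_n)}.$$
Here $\mu(\Lambda_m1_B)<\infty$ by Step 1. So $\max_nv_j(C_n)/v_j(B)$ is bounded away from zero, uniformly in $j$. If $B$ were none of the $C_n$, summing (3.4) over $B'=C_1,\ldots,C_m$ would show that $B$ is not recurrent. Hence $B\in\{C_1,\ldots,C_m\}$.

*Step 5: Finite partitions into blocks.* Suppose that $\mathcal X$ is partitioned into blocks $B_1,\ldots,B_d$, with labels $L$. Then $\mu\in\mathcal M$ by Step 1. Applying (3.3) to $i=1,\ldots,k$ in turn gives, for $E\in\mathcal E$ and any label sequence $\ell$,
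$$\mathbb E\Big[1_E\,1\{L=\ell\}\prod_{i\le k}f_i(X_i)\Big]=P(E,\ L=\ell)\prod_{i\le k}T_i\mu(f_i\mid B_{\ell_i}).\tag{3.5}$$

Suppose also that these blocks are maximal. By (3.4),
$$\sum_j\sum_{b\ne L_j}\min\Big\{1,\frac{v_j(B_b)}{v_j(B_{L_j})}\Big\}<\infty\qquad\text{a.s.}\tag{3.6}$$
So a.s., for all large $j$, $L_j$ is the unique maximizer of $b\mapsto v_j(B_b)$. Thus $L$ a.s. lies in a countable set, and we can pick $\ell$ with $P(L=\ell)>0$. The series (3.6) converges at $L=\ell$, which implies (2.3). In particular, each maximal block is a cut.

*Step 6: An extreme law is a reduced pinned law.* Let $P$ be extreme, and hence tail trivial. The point measure $\sum_j1_{R_0}(X_j)\delta_{X_j}$ is a.s. finite and is $\mathcal E$-measurable, so it is deterministic. Thus $\mu|_{R_0}$ is carried by finitely many atoms, each of which is a block. By Step 4, finitely many maximal blocks cover $\mathcal X$.

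Take $\ell$ from Step 5. By (3.5), there is a constant $c>0$ such that $P=cQ_\mu$ on $\{L=\ell\}$. Both laws satisfy (2.1), so this equality extends to $E_\ell$. Since $P$ is trivial on $\mathcal E$, we have $P(E_\ell)=1$. Therefore $P=Q_\mu(\cdot\mid E_\ell)$.

Let $A$ be a cut, and put $e_j:=1\{T_j\mu(A)>1/2\}$. By Borel–Cantelli, the sum $\sum_j(1_A(X_j)-e_j)$ has finitely many nonzero terms, a.s. under $Q_\mu$ and hence under $P$. It is $\mathcal E$-measurable. Subtracting the terms with $j\ge2$ shows that $1_A(X_1)$ a.s. equals a $\mathcal G_1$-measurable variable. So $1_A$ is a.e. constant on each block, and the pinned law is reduced.

*Step 7: A reduced pinned law is extreme.* Let it be $Q_\mu(\cdot\mid E_\ell)$, with cells $B_1,\ldots,B_d$, and normalize $\mu(\lambda_1)=1$. Apply Steps 1–5 to the tail trivial law $Q_\mu$.

Since $R_0$ is not recurrent, independence gives $\sum_jT_j\mu(R_0)<\infty$. So every subset of $R_0$ is a cut. There are only finitely many cuts up to null sets, so $\mu|_{R_0}$ is carried by finitely many atoms. Thus finitely many maximal blocks cover $\mathcal X$. By Step 5 each is a cut, and hence a union of cells. It follows that every cell is a block.

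Let $E\in\mathcal E$. By (3.5) for the cells, $E$ is independent of $X$ under $Q_\mu(\cdot\mid L=\ell)$. So it has probability $0$ or $1$ under that law. By (2.1), it has the same probability when $\ell$ is replaced by a finite permutation of itself. Hence $Q_\mu(E\mid E_\ell)\in\{0,1\}$, and Proposition 2.2 completes the proof. ∎

As an illustration, let $\lambda_i(x)=i^{-\beta x}$ on $\{0,1,2,\ldots\}$, with $\beta>0$. Let $b$ be the least point of the support of $\mu$. For a nonempty subset $A$ of the support that omits $b$, the probability $T_i\mu(A)$ is of order $i^{-\beta(\min A-b)}$. So $A$ is a cut exactly when $\min A>b+1/\beta$. The extreme laws are therefore the laws $Q_\mu$ with $\mu$ finitely supported, conditioned on the number of occurrences of each letter larger than $b+1/\beta$.

We can now answer the question of the introduction. Write $P_{>n}$ for the law of $(X_{n+1},X_{n+2},\ldots)$ under $P$.

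**Corollary 3.4.** *Let $\lambda$ be finitely normed, as is always the case when $\mathcal X$ is finite. For every $\lambda$-exchangeable law $P$ there is a mixture $Q$ of weighted i.i.d. laws such that*
$$P\ll Q\qquad\text{and}\qquad|P_{>n}-Q_{>n}|_{TV}\to0.$$
*Moreover, $X\sim P$ and $X'\sim Q$ can be coupled so that a.s. $X_i=X'_i$ for all but finitely many $i$.*

*Proof.* Write $P=\int P'\,\Pi(dP')$ with $P'$ extreme. Let $Q':=Q_{P'_1/\lambda_1}$, which depends measurably on $P'$, and put $Q:=\int Q'\,\Pi(dP')$. By Theorem 3.1, $P'\ll Q'$, so $P\ll Q$.

The densities $dP'_{>n}/dQ'_{>n}$ form a reverse martingale. It converges to $1$ in $L^1(Q')$ by Kolmogorov's zero-one law. Integrating over $\Pi$ gives the convergence in total variation. By Goldstein's theorem [Go], this convergence is equivalent to the existence of the coupling. ∎

We also obtain a criterion for the exact theorem that involves no unknown measure. On two letters it is the condition $\sum r_i=\infty$. For finite $F$, write $\lambda_j(F):=\sum_{x\in F}\lambda_j(x)$.

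**Corollary 3.5.** *Let $\lambda$ be finitely normed. De Finetti's theorem holds for $\lambda$ if and only if, for all disjoint nonempty finite sets $F,F'\subset\mathcal X$,*
$$\sum_j\frac{\min\{\lambda_j(F),\lambda_j(F')\}}{\max\{\lambda_j(F),\lambda_j(F')\}}=\infty.\tag{3.7}$$

*Proof.* If de Finetti's theorem holds, then no $\mu\in\mathcal M$ has a cut $A$ with $\mu(A),\mu(A^c)>0$ [BCRT, Theorems 4 and 5]. Applied to counting measure on $F\cup F'$, this is (3.7).

If it fails, some extreme law is pinned with $d\ge2$. Apply Lemma 3.2 to $R=B_1$. Form $F$ by choosing one point of each $U_n$ outside the exceptional set of (3.1). Integrating (3.1) gives $\mu(\lambda_j1_{B_1})\le C\lambda_j(F)$. Evaluating (3.1) on $F$ gives $\lambda_j(F)\le C'\mu(\lambda_j1_{B_1})$. Neither constant depends on $j$. Choose $F'\subset B_1^c$ in the same way. Since $B_1$ is a cut, the series (3.7) converges. ∎

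## 4. A combinatorial obstruction

We now examine the hypothesis of Theorem 3.1. An *infinite urn* for $\lambda$ consists of distinct indices $j_1,j_2,\ldots$ and distinct points $x_1,x_2,\ldots$ such that
$$\sum_{\sigma\in\mathfrak S_\infty}\ \prod_n\frac{\lambda_{j_n}(x_{\sigma(n)})}{\lambda_{j_n}(x_n)}<\infty.\tag{4.1}$$
Normalizing the terms gives a random ordering of all the points. This is the weighted urn of [T, Proposition 2.2] with infinitely many balls.

**Theorem 4.1.** *For arbitrary weights $\lambda$, the following are equivalent.*

1. *There is no infinite urn for $\lambda$.*
2. *Every subsequence of $\lambda$ is finitely normed.*
3. *For every subsequence $\lambda'$, every extreme $\lambda'$-exchangeable law is pinned.*
4. *Let $\lambda'$ be any sequence of terms of $\lambda$, with repetitions allowed, regarded as weights on $\mathcal X\times\{0,1\}$ that ignore the second coordinate. Then every $\lambda'$-exchangeable sequence can be coupled with a mixture of weighted i.i.d. sequences so that a.s. they differ in finitely many terms.*

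*Proof.* We begin with a construction. Consider pairs $(j_n,x_n)_{n\le k}$ with distinct points, and let $s\in\{1,2\}$. Repeat each weight and each point $s$ times, obtaining weights $(w_i)$ and a word $z$ of length $sk$. Let $Z_k^{(s)}$ be the sum of $\prod_iw_i(z'_i)/w_i(z_i)$ over the distinct rearrangements $z'$ of $z$. For a further pair $(j,x)$, put
$$\theta_{ln}(j,x):=\frac{\lambda_{j_l}(x)\,\lambda_j(x_n)}{\lambda_j(x)},\qquad l,n\le k.$$

If these numbers are all small enough, then $\lambda_j$ and $x$ differ from the earlier weights and points. Indeed, $\lambda_j=\lambda_{j_l}$ would give $\theta_{l1}=\lambda_{j_l}(x_1)$, and $x=x_n$ would give $\theta_{1n}=\lambda_{j_1}(x_n)$.

Now append $(j,x)$. The rearrangements that leave the copies of $x$ in place contribute $Z_k^{(s)}$. One that moves $t\ge1$ copies of $x$ into old positions contributes a product of $t$ of the numbers $\theta_{ln}$, times a constant determined by the old pairs. Hence, when $\max\theta_{ln}\le1$,
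$$Z_{k+1}^{(s)}\le Z_k^{(s)}+C_k\max_{l,n\le k}\theta_{ln}(j,x),\tag{4.2}$$
where $C_k$ depends only on the first $k$ pairs.

So if $\max\theta_{ln}$ can be made arbitrarily small at every stage, we obtain an infinite list of pairs for which both $Z_k^{(1)}$ and $Z_k^{(2)}$ are bounded. In particular, we obtain an infinite urn.

*(1) implies (2) and (4).* Let $\lambda'$ be any sequence of terms of $\lambda$, and suppose that a set $R$ violates Definition 2.4 for $\lambda'$. Run the construction with weights from $\lambda'$ and points from $R$. At stage $k$, take $F=\{x_1,\ldots,x_k\}$, and take $m$ larger than the indices used so far. A pair violating (2.4) has all $\theta_{ln}<1/m$. Since $m$ is arbitrary, we obtain an infinite urn, contradicting (1).

Thus $\lambda'$ is finitely normed, which gives (2). It is then also finitely normed on $\mathcal X\times\{0,1\}$, and Corollary 3.4 gives (4).

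*(2) implies (3).* This is Theorem 3.1.

*(3) implies (1).* Suppose that there is an infinite urn, listed so that $j_n$ increases. Its random ordering satisfies (2.1) for the weights $(\lambda_{j_n})$. Its law is carried by a single orbit of $\mathfrak S_\infty$, so it is extreme.

If this law were pinned, the sequence $(x_n)$ would be an atom of $Q_\mu$ lying in $E_\ell$. Two points $x_n\ne x_{n'}$ lie in the same cell. Replacing $x_n$ by $x_{n'}$ gives another atom of $Q_\mu$ in $E_\ell$. This is impossible, because the urn never repeats a value.

*(4) implies (1).* Suppose that there is an infinite urn, and fix $l,n$. Up to a constant factor, $\theta_{ln}(j_k,x_k)$ is the term of (4.1) for the cycle $l\to k\to n\to l$, which is a transposition if $l=n$. It therefore tends to zero as $k\to\infty$. By (4.2), we may pass to a subsequence of the pairs for which $Z_k^{(2)}$ is bounded.

Normalizing gives a law on the finite rearrangements of $(x_1,x_1,x_2,x_2,\ldots)$. It satisfies (2.1) for $\lambda'=(\lambda_{j_1},\lambda_{j_1},\lambda_{j_2},\lambda_{j_2},\ldots)$. Mark the two occurrences of each $x_n$ with $0$ and $1$ in uniformly random order, independently over $n$. Marking commutes with permutations, so the marked sequence is $\lambda'$-exchangeable. Almost surely, its marks at positions $2n-1$ and $2n$ differ for all large $n$.

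Under a weighted i.i.d. law, these two marks are i.i.d. They differ with probability at most $1/2$, independently over $n$. The same tail event thus has probability zero under every mixture of weighted i.i.d. laws, contradicting (4). ∎

When every $r_i>0$, being finitely normed passes to subsequences. So under the standing assumption of [T], the hypothesis of Theorem 3.1 is exactly the absence of an infinite urn.

Compactness and continuity cannot replace this hypothesis. The weights $e^{ix}$ on $[0,1]$ violate (2.4) for $R=[0,1)$. The last construction then gives continuous weights on a compact space, and a weighted exchangeable law that is singular to every mixture of weighted i.i.d. laws.

Finally, the subsequences in Theorem 4.1 are needed: $\sum r_i=\infty$ gives de Finetti's theorem even if a sparse subsequence carries an infinite urn. We do not classify the extreme laws of an individual weight sequence that is not finitely normed.
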